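\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\xx}{\mathbf{x}}
\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\newenvironment{proof}[1]{\noindent{\bf Proof of #1:} }{\hfill $\square$ \\}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\bf Crystallisation of short-range hard core point processes\\
on the square street grid}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent
{\bf Abstract}\\
The hard core point process on a network is the simplest inhibitory
counterpart of a renewal process. On the line it has one Gibbs state at every
activity. We prove that on the square grid with unit edges it crystallises
for every sufficiently small hard core distance $r$. In a window of activities
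that are exponentially large in $1/r$ there are at least eight Gibbs states,
each favouring a different periodic set of edges. If moreover the fractional
part of $1/r$ is below $0.49$, we find the critical activity up to a constant
factor. For $r=1/n$ it is of order $n\,(7^7/(2\cdot 6^6))^n$. We also show
that on any network with edge lengths at least one and degrees between three
and a fixed bound, the Gibbs state for small $r$ is unique up to an activity
that is exponential in $1/r$.\\[0.1in]
{\em Keywords \& Phrases:} Gibbs state; Graph with Euclidean edges; Hard core
process; Linear network; Phase transition; Renewal process.\\[0.1in]
{\em 2020 Mathematics Subject Classification:} 60G55, 60K35, 82B26.
}
\end{quote}

\section{Introduction}

Point patterns on roads, rivers and dendrites call for models that respect
the geometry of a network. Most of the available theory concerns Cox
processes, which are clustered \cite{AMR20,BNRM17,MR24}. Models that allow for
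inhibition were proposed by Van Lieshout \cite{Lies18}, who carried renewal
processes over to finite graphs with Euclidean edges. Her densities are
products over neighbouring points, and the nearest-neighbour Markov property
of Baddeley and M\o ller \cite{BM89} takes the place of independent spacings.

This reproduces the local structure of a renewal process. Much of the use of
renewal processes, however, rests on a global property: they forget distant
boundary conditions. In Gibbsian terms, the infinite volume state is unique.
Large-sample inference on networks needs a property of this kind, so it is
natural to ask whether it survives at the junctions. One would expect so when
the range of interaction is tiny compared with the length of a street, since
almost every point then sees nothing but a line.

Our aim is to show that this expectation is wrong, already for the hard core
process and the square grid with unit edges. For {\em every\/} sufficiently
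small hard core distance $r$, there is a window of activities in which the
process has long range order (Theorem~\ref{t:crystal}). When the fractional
part of $1/r$ is below $0.49$, we prove uniqueness at all activities up to a
constant multiple of the lower end of this window, so that the critical
activity is known up to a constant factor (Theorem~\ref{t:sharp}). For general
networks with edge lengths at least one and bounded degrees, all at least
three, we obtain uniqueness for small $r$ up to an activity that is
exponential in $1/r$ (Theorem~\ref{t:general}). The square grid shows that
this order of growth cannot be improved.

The mechanism is as follows. At high activity a street is full, except for
spare room of the order of $r$. It can take one more point by pushing its two
outermost points towards the junctions, which squeezes the six adjoining
streets. All points on a street share its spare room, so the gain and the
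loss are both exponential in $1/r$. Near the activity at which they balance,
a street cannot afford to be squeezed from both ends. The overfull streets
then behave like hard hexagons that tile the plane in only eight ways. The
main difficulty is to rule out all other ways of sharing room between the
streets. This is done by a local inequality, Lemma~\ref{L:energy}.

We know of no earlier proof of a phase transition for the hard core process
on a linear network. On the line the model is the Tonks gas \cite{Tonk36},
which has none \cite{GM70}. General uniqueness criteria for repulsive point
processes, such as that of Michelen and Perkins \cite{MP21}, reach activities
of order $1/r$. Classical examples of phase transitions with continuous
positions use several types of point \cite{Ruel71}, long range attraction
\cite{LMP99} or specially shaped particles \cite{BLRW06}, and those of Adams
and Eyers \cite{AE16} for Delaunay interactions use marks. On lattices,
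crystallisation of hard particles goes back to Dobrushin \cite{Dobr68}; see
Jauslin and Lebowitz \cite{JL18} for general shapes that tile without sliding.
For the deterministic problem of packing points on a graph with unit edges,
the relevance of matchings and of the arithmetic of $r$ was found in
\cite{GHLW21,HL22}. Our last step follows the contour method of Pirogov and
Sinai in the form given by Zahradn\'{\i}k \cite{Zahr84}, after introducing
auxiliary edge variables in the manner of Edwards and Sokal \cite{ES88}.

The paper is organised as follows. Section~\ref{S:prelim} defines the model
and lists the results that we quote. In Section~\ref{S:main} we reduce the
point process to a random field on the junctions and state the theorems,
together with the lemmata on which they rest. Sections~\ref{S:proofs}
and~\ref{S:theorems} contain the proofs.

\section{Preliminaries} \label{S:prelim}

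\subsection{The hard core process on a graph with Euclidean edges}

Let $(V,E)$ be a simple, connected, locally finite graph whose edges are
intervals with lengths bounded away from zero. Write $L$ for the resulting
network, equipped with length measure and the shortest path metric $d_G$. The
{\em square grid\/} is the network with $V=\oZ^2$ and unit edges between
adjacent vertices.

\begin{defn}
Let $r,\beta>0$. A Gibbs state of the hard core process with distance $r$ and
activity $\beta$ is the law of a point process on $L$ with the following
property. For every bounded Borel set $B$, given the points outside $B$, those
in $B$ form a Poisson process of rate $\beta$ conditioned to lie at
$d_G$-distance at least $r$ from each other and from the points outside $B$.
\end{defn}

On a finite network, a closest pair in a configuration $\xx$ is always a pair
of Delaunay neighbours. The density is therefore proportional to
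\[
\beta^{n(\xx)} \prod_{i<j:\ x_i\sim_\xx x_j} g(d_G(x_i,x_j)),
\qquad g(t)=1\{t\geq r\},
\]
which is of the form considered in \cite{Lies18}. On the line, the Gibbs state
is the stationary renewal process whose spacings exceed $r$ by an exponential
variable of rate $p/r$, where $pe^p=r\beta$.

\subsection{Results on lattice models} \label{S:tools}

Consider a random field on $V$ with compact metric state spaces and a
continuous, strictly positive weight for each edge. Gibbs measures exist, and
weak limits of finite volume Gibbs measures are Gibbs. Let $\alpha$ be the
supremum, over all vertices $v$, of the total variation distance between two
conditional laws at $v$ given its neighbours. The Gibbs measure is unique in
each of the following cases.
\begin{itemize}
\item[(D)] All degrees are at most $\Delta$ and $\alpha\Delta<1$. This is
Dobrushin's criterion \cite[Chapter~8]{Geor11}.
\item[(P)] The graph is $\oZ^2$ and $\alpha<0.556$. Indeed, it suffices that
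$\alpha$ is less than the critical probability for site percolation
\cite{BM94}, which is at least $0.556$ \cite{BE96}. The coupling argument in
\cite{BM94} does not depend on the state space being finite.
\end{itemize}

We also need a standard consequence of the cluster expansion of Koteck\'y and
Preiss \cite{KP86}; see \cite[Chapters~5 and~7]{FV17}. Here distance and
connectedness in $\oZ^2$ refer to the maximum norm.
\begin{itemize}
\item[(K)] Let polymers $\gamma$ be decorated finite connected subsets of
$\oZ^2$, with at most $C^n$ polymers of size $n$ through any vertex. Let their
weights be invariant under $4\oZ^2$ and lie in $[0,e^{-\tau|\gamma|/2}]$. Let
$Z(\Lambda)$ be the sum of the products of the weights over all families of
polymers at distance greater than one from each other and from $\Lambda^c$. If
$\tau\geq\tau_0(C)$, there is a number $f$ such that
$|\log Z(\Lambda)-f|\Lambda||\leq|\partial\Lambda|$ for all finite $\Lambda$,
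where $\partial\Lambda$ is the set of vertices at distance one from $\Lambda$.
\end{itemize}

\section{Uniqueness and crystallisation} \label{S:main}

\subsection{The junction field}

The theorems are stated in the original units. Everywhere else we measure
length in units of $r$. The hard core distance is then $1$, the activity is
$z=r\beta$, and we assume that all edge lengths $\ell_e$ are at least $4$.

At most one point lies at distance less than $1/2$ from a vertex $v$. If there
is none, call $v$ {\em vacant\/} and put $\sigma_v=0$, $t_v=0$. If there is
one, on the edge $e$ at distance $1/2-t_v$ from $v$, say that $v$ {\em points
along\/} $e$ and put $\sigma_v=(e,t_v)$. We take as state space the disjoint
union of $\{0\}$, with mass one, and a copy of $[0,1/2]$ with Lebesgue measure
for each edge at $v$. For $e=vw$, set
\[
a_{v,e}=\begin{cases} t_v & \mbox{if $v$ points along $e$,}\\
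-t_v & \mbox{otherwise,}\end{cases}
\qquad a_e=a_{v,e}+a_{w,e},
\]
and let $j_e\in\{0,1,2\}$ be the number of endpoints that point along $e$.
Define
\[
F(y)=\sum_{0\leq N<y}\frac{z^N(y-N)^N}{N!},
\]
so that $F'(y)=zF(y-1)$ for $y>1$.

\begin{defn}
The junction field is the random field $(\sigma_v)_{v\in V}$ with edge weights
$F^{(j_e)}(\ell_e+a_e)$.
\end{defn}

\begin{res} \label{L:junction}
Passing from points to the states $\sigma_v$ is a bijection between the Gibbs
states of the hard core process and the Gibbs measures of the junction field.
Given $\sigma$, the probability that $e$ carries $N$ points is proportional to
the term with index $N$ in $F^{(j_e)}(\ell_e+a_e)$. Given its neighbours, the
law of $\sigma_v$ is proportional to the measure with mass one at $0$ and
density
\begin{equation} \label{e:single}
H_e(t)\exp\int_0^t\Big(H_e(u)-\sum_{f\ni v,\ f\neq e}H_f(-u)\Big)\,du
\end{equation}
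at $(e,t)$. Here $H_f(u)=(F'/F)(y_f+u)$, and $y_f\in[\ell_f-1,\ell_f]$ depends
on the state of the other endpoint of $f$.
\end{res}

\subsection{Networks with long edges}

The ratio $F'/F$ is the pressure that an edge exerts on its ends. Unless the
activity is exponentially large, it is close to the pressure $p$ on the line,
given by $pe^p=z$.

\begin{res} \label{L:pressure}
For all $\delta,p_0\in(0,1)$ there are $c,y_0>0$ such that
$|F'(y)/F(y)-p|\leq\delta p$ whenever $y\geq y_0$ and $p_0\leq p\leq cy$.
\end{res}

\begin{thm} \label{t:general}
For every $\Delta\geq3$ there are $c_\Delta,r_\Delta>0$ with the following
property. Let all edges of $L$ have length at least one, and let all degrees
lie between $3$ and $\Delta$. If $r<r_\Delta$ and $r\beta\leq e^{c_\Delta/r}$,
the hard core process has exactly one Gibbs state.
\end{thm}

\subsection{The square grid}

From now on $L$ is the square grid. Write
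\[
1/r=k+\theta,\qquad k\in\oZ,\quad 0.49\leq\theta<1.49,
\]
which is possible in exactly one way, and put
\[
Q(\theta)=\frac1{3^6}\left(\frac{7\theta}{3\theta-1}\right)^7,\qquad
\zeta(r)=\frac1r\,Q(\theta)^{1/r}.
\]

\begin{defn}
Translate the edge from $(0,0)$ to $(1,0)$ by all integer combinations of
$(0,2)$ and $(2,1)$. A crystal is an image of the resulting set of edges under
a symmetry of $\oZ^2$.
\end{defn}

There are four horizontal and four vertical crystals, and they partition $E$.
Our main result is the following.

\begin{thm} \label{t:crystal}
There are constants $C_1,r_1>0$ such that the following holds on the square
grid whenever $r<r_1$ and
\[
C_1\zeta(r)\leq\beta\leq\zeta(r)/r.
\]
For each crystal $M$ there is a Gibbs state under which any given edge $e$
carries exactly $k+1\{e\in M\}$ points with probability at least $0.9$. In
particular, there are at least eight Gibbs states.
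\end{thm}

Under the equal mixture of these states, the events that two edges of the same
crystal carry $k+1$ points have covariance at least $0.8/8-(1.7/8)^2>0.05$,
however far apart the edges are.

\begin{thm} \label{t:sharp}
There are constants $c_2,r_2>0$ such that for $r<r_2$ the Gibbs state on the
square grid is unique if
\begin{description}
\item[(a)] $r\beta\leq2^{1/r}$, or
\item[(b)] $\theta\geq1$ and $\beta\leq c_2\zeta(r)$.
\end{description}
\end{thm}

Let $\beta_c(r)$ be the infimum of the activities with more than one Gibbs
state. The two theorems show that $\log\beta_c(r)$ is of order $1/r$ as
$r\to0$, and that
\[
c_2\zeta(r)\leq\beta_c(r)\leq C_1\zeta(r)
\]
when $r$ is small and the fractional part of $1/r$ is below $0.49$. For the
other fractional parts we do not exclude an earlier transition, and we make no
claim about activities above $\zeta(r)/r$.

\begin{ex}
If $r=1/n$ for an integer $n$, then $\theta=1$. As $n\to\infty$, the critical
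activity stays within constant factors of $nQ(1)^n$, where
$Q(1)=7^7/(2\cdot6^6)\approx8.83$. In a crystalline state, the typical count
is $n$ on one edge in eight and $n-1$ on the others.
\end{ex}

\subsection{Edge weights at large activity}

In the rescaled units, the edges have length $\ell=k+\theta$. The symbols $c$
and $C$ denote positive constants that may change from line to line. They do
not depend on $k$, $\theta$ or the activity within the stated ranges, and
$o(1)$ refers to $k\to\infty$ with the same uniformity. We always take $k$
sufficiently large.

Write $z=ke^{\mu k}$, and normalise the edge weights by setting
\[
\psi_j(a)=\frac{F^{(j)}(\ell+a)}{z^k\theta^k/k!},\qquad
\psi_e=\psi_{j_e}(a_e).
\]
An edge with $k+n$ points and $a_e=a$ has spare room $s_n=\theta+a-n$. Put
\[
U_n(a)=\mu n+\log(s_n/\theta),\qquad U(a)=\max_{n\in\oZ}U_n(a),
\]
with $U_n(a)=-\infty$ if $s_n\leq0$. Finally, let $s_-=1/(e^\mu-1)$ and
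$s_+=s_-+1=e^\mu s_-$.

\begin{res} \label{L:asymp}
Let $\mu$ range over a compact subset of $(0,\infty)$ and let $\delta>0$ be
small and fixed. The maximum in $U(a)$ is attained exactly when
$s_n\in[s_-,s_+]$. Uniformly in $|a|\leq1$ and $j\in\{0,1,2\}$,
\begin{equation} \label{e:asymp}
\psi_j(a)=(1+o(1))\,k^j\sum_{n:\ s_--\delta\leq s_n\leq s_++\delta}
s_n^{\,n-j}\,e^{kU_n(a)},
\end{equation}
where the term with index $n$ accounts for $k+n$ points on the edge.
\end{res}

The constant $Q(\theta)$ has a simple origin. The seven factors of
$(\theta-1+t+t')\,((\theta-t)/3)^3\,((\theta-t')/3)^3$ add up to $3\theta-1$.
When they are non-negative, the inequality of the arithmetic and geometric
means gives
\begin{equation} \label{e:amgm}
Q(\theta)\,\frac{\theta-1+t+t'}{\theta}
\Big(1-\frac t\theta\Big)^3\Big(1-\frac{t'}\theta\Big)^3\leq1,
\end{equation}
with equality if and only if $t=t'=t_*$, where
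\[
t_*=(3-2\theta)/7\in[1/350,\,0.29].
\]
The factors in (\ref{e:amgm}) belong to an overfull edge and the six edges
that it squeezes. Set
\[
\mu_*=\log Q(\theta),\qquad
\lambda=ke^{k(\mu-\mu_*)}=Q(\theta)^\theta\,\beta/\zeta(r).
\]
We consider two ranges of parameters, in which $\varepsilon_0>0$ is a constant
to be fixed in the proof of Theorem~\ref{t:sharp}(a).
\begin{itemize}
\item[(F)] {\em Fluid range:} $\theta\geq1$, $\mu\geq\log2+\varepsilon_0$ and
$\lambda<1$.
\item[(S)] {\em Solid range:} $1\leq\lambda\leq k^2$, so that
$\mu=\mu_*+o(1)$.
\end{itemize}

The next lemma is the key to both theorems. It provides a price $h(t)$ that a
vertex can pay to each of the three edges it squeezes, at the expense of the
edge along which it points.

\begin{res} \label{L:energy}
Assume (F) or (S). Then $s_-+c\leq\theta\leq s_+-c$, and there is a function
$h$ with $h(0)=0$ such that for all $t,t'\in[0,1/2]$,
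\begin{align}
U(-t-t')+h(t)+h(t') &\leq 0, \label{e:h0}\\
U(t-t')-3h(t)+h(t') &\leq -ct, \label{e:h1}\\
U(t+t')-3h(t)-3h(t') &\leq \max\{-c(t+t'),\ \mu-\mu_*-cD(t,t')\}, \label{e:h2}
\end{align}
where $D(t,t')=(t-t_*)^2+(t'-t_*)^2$. Under (S), in addition,
\begin{itemize}
\item $h(t)=-\log(1-t/\theta)$ for $t\leq t_*+c$, and
$1/(\theta-t_*)\leq2.5/\theta$;
\item the left hand side of (\ref{e:h0}) is at most $-c$ when $D(t,t')\leq c$;
\item $U(-t_*)$ is attained at $n=0$ and $U(2t_*)$ at $n=1$, all other $n$
falling short by at least $c$.
\end{itemize}
\end{res}

\begin{defn}
A vertex is loose if $t_v\leq k^{-3/4}$ and tight if
$|t_v-t_*|\leq k^{-2/5}$. An edge is separable if both its endpoints are
loose. Under (S), it is also called separable if one endpoint is loose and the
other is tight and points along a different edge.
\end{defn}

Let $b_{v,e}=e^{-3kh(t_v)}$ if $v$ points along $e$, and
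$b_{v,e}=e^{kh(t_v)}$ otherwise. Since all degrees are four,
\begin{equation} \label{e:gauge}
\prod_{e\ni v}b_{v,e}=1.
\end{equation}
Put $\epsilon_k=\exp(-k^{1/6})$.

\begin{res} \label{L:edge}
Assume (F) or (S), and let $e=vw$.
\begin{description}
\item[(a)] The product $\psi_e\,b_{v,e}\,b_{w,e}$ is bounded by the envelope
\[
\begin{cases}
C & \mbox{if } j_e=0,\\
Cke^{-ckt_v} & \mbox{if only $v$ points along $e$},\\
Ck^2e^{-ck(t_v+t_w)}+Ck\lambda e^{-ckD(t_v,t_w)} & \mbox{if } j_e=2.
\end{cases}
\]
Under (S), if $j_e=0$ and both endpoints are tight, it is at most
$\epsilon_k$.
\item[(b)] For $j_e=1$, the integral of the envelope over $t_v$ is at most
$C$, and the part where $v$ is not loose is at most $\epsilon_k$. For $j_e=2$,
its integral over $(t_v,t_w)$ is at most $C$ where both endpoints are loose,
$C\lambda+\epsilon_k$ where both are tight, and $\epsilon_k$ elsewhere.
\item[(c)] There is $\eta=o(1)$ such that on separable edges
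\[
(1-\eta)\,\psi_e\leq\varphi_{v,e}\,\varphi_{w,e}\leq\psi_e.
\]
Here, up to a constant factor $1-o(1)$,
\[
\varphi_{v,e}=\begin{cases}
(k/s)^{1\{v\ {\rm points\ along}\ e\}}\,e^{ka_{v,e}/s} & \mbox{if $v$ is loose},\\
(1-t_v/\theta)^k & \mbox{if $v$ is tight},
\end{cases}
\]
with $s=\theta$ if $w$ is loose and $s=\theta-t_*$ if $w$ is tight. Under (S),
$\varphi_{v,e}\,b_{v,e}$ is bounded by the envelope for $j_e=1$ if $v$ points
along $e$, and by $C$ otherwise.
\end{description}
\end{res}

Given $\sigma$, we {\em cut\/} each separable edge independently with
probability $\varphi_{v,e}\varphi_{w,e}/\psi_e$. In the joint law of states
and cuts, a cut edge has weight $\varphi_{v,e}\varphi_{w,e}$, an uncut
separable edge has weight $\psi_e-\varphi_{v,e}\varphi_{w,e}\leq\eta\psi_e$,
and any other edge has weight $\psi_e$.

The last lemma is geometric. An {\em induced matching\/} is a set of edges
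such that endpoints of different members are neither equal nor adjacent. The
{\em hexagon\/} of an edge consists of the points of $\oR^2$ within
$\ell^1$-distance one of it, and has area $4$. The {\em cell\/} of a vertex is
the unit square centred at it.

\begin{res} \label{L:hexagon}
The hexagons of an induced matching have disjoint interiors. A cell that they
do not cover has uncovered area at least $1/8$. There is an integer $R\geq20$
such that, if they cover the cells of all vertices within distance $R$ of $v$
in the maximum norm, then the matching agrees with a crystal within distance
$10$ of $v$.
\end{res}

\section{Proofs of Lemmata} \label{S:proofs}

\begin{proof}{Lemma~\ref{L:junction}}\\
Call the set of points of an edge at distance at least $1/2$ from both
endpoints its middle part. Points in different middle parts are at least one
apart. Given $\sigma$, the points in the middle part of $e$ must keep a
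distance $3/2-t_v$ from an endpoint $v$ that points along $e$, and a distance
$1/2+t_v$ from an endpoint that does not. They are therefore confined to an
interval of length $y-1$, where $y=\ell_e+a_e-j_e$. The ordered $N$-tuples in
this interval with spacings at least one have volume $(y-N)_+^N/N!$.
Integrating out the middle part, and including a factor $z$ for each of the
other $j_e$ points on $e$, gives $z^{j_e}F(y)=F^{(j_e)}(\ell_e+a_e)$. The
power of $z$ in each term is the number of points on $e$.

For finite $A\subset V$, let $B_A$ be the union of the open balls of radius
$1/2$ around $A$ and the middle parts of the edges that meet $A$. The
conditional law prescribed on $B_A$ is obtained by drawing $\sigma_A$ from the
junction field given the neighbouring states, and then filling the middle
parts independently. Every bounded set lies in some $B_A$ and the conditional
laws are consistent, so these sets suffice to define Gibbs states. This proves
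the bijection.

Finally, for $f=vw$ put
$y_f=\ell_f+a_{w,f}-1\{w\mbox{ points along }f\}$. Up to a common factor, the
weight of $\sigma_v=0$ is $\prod_fF(y_f)$, and that of $(e,t)$ is
$F'(y_e+t)\prod_{f\neq e}F(y_f-t)$. Their ratio is (\ref{e:single}).
\end{proof}

\begin{proof}{Lemma~\ref{L:pressure}}\\
Write $\pi(N;m)=e^{-m}m^N/N!$, $\pi(-1;m)=0$ and $m_N=p(y-N)$. Then
\[
e^{-py}F(y)=\sum_{N<y}\pi(N;m_N),\qquad
e^{-py}F'(y)=p\sum_{N<y}\pi(N-1;m_N),
\]
and $\pi(N-1;m_N)/\pi(N;m_N)=N/m_N$. It suffices to show that in both sums the
terms with $|N/m_N-1|>\delta/2$ are negligible compared with the first sum.

We have $\max(N,m_N)\geq p_0y/2$ and
$\pi(N;m)\leq\exp(-(\sqrt N-\sqrt m)^2)$. Hence for large $y$ each such term
is at most $e^{-c'y}$, where $c'>0$ depends only on $\delta$ and $p_0$. On the
other hand, $N=\lfloor py/(p+1)\rfloor$ satisfies $N\geq p_0y/2-1$ and
$0\leq m_N-N\leq p+1$. By Stirling's formula,
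\[
\pi(N;m_N)\geq\frac1{3\sqrt N}\exp\Big(-\frac{(p+1)^2}{2N}\Big)
\geq e^{-c'y/2}
\]
if $p\leq cy$ with $c$ small and $y$ large. There are at most $y+1$ terms, so
the claim follows.
\end{proof}

\begin{proof}{Lemma~\ref{L:asymp}}\\
Apart from a term that does not depend on $n$, $U_n(a)$ equals
$\log s_n-\mu s_n$. The function $\log s-\mu s$ is strictly concave and takes
the same value at $s_-$ and at $s_+=s_-+1$. This identifies the maximisers. It
also shows that
\[
U_n(a)\leq U(a)-c\,(1+s_n+|\log s_n|)
\]
when $s_n>0$ lies outside $[s_--\delta,s_++\delta]$. The term with $N=k+n$ in
$\psi_j(a)$ is exactly
\[
\frac{k^{n-j}\,k!}{(k+n-j)!}\;k^js_n^{\,n-j}e^{kU_n(a)}.
\]
The first factor is at most one, and tends to one for bounded $n$. Moreover
$n\leq2$, and $n\geq-1$ if $s_n\leq1$, so that
$s_n^{\,n-j}\leq C\max(1,s_n^{-3})$. Hence the terms omitted from
(\ref{e:asymp}) add up to at most $Ce^{-ck}k^je^{kU(a)}$.
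\end{proof}

\begin{proof}{Lemma~\ref{L:energy}}\\
Put $x=7\theta/(3\theta-1)\in[3,7.3]$. Then
\[
\frac{\theta}{\theta-t_*}=\frac x3\leq2.44,\qquad
\frac1{\theta-t_*}=x-\frac73,\qquad \mu_*=7\log x-6\log3.
\]
The difference $\mu_*-(x-7/3)$ is concave in $x$ and exceeds $0.4$ at $x=3$
and at $x=7.3$. Therefore
\begin{equation} \label{e:slope}
\mu_*\geq1/(\theta-t_*)+0.4.
\end{equation}
Under (S), this gives $s_-<1/\mu\leq\theta-t_*-c$. Under (F), we have
$s_-\leq1-c\leq\theta-c$. Next, (\ref{e:amgm}) is strict at $t=t'=0$ when
$\theta\geq1$, so by compactness $Q(\theta)(\theta-1)/\theta\leq1-c$ for all
$\theta$. As $\mu\leq\mu_*+o(1)$, it follows that
$e^\mu(\theta-1)/\theta\leq1-c$, whence $\theta\leq s_+-c$. In particular
$U(0)=0$. A maximiser $n$ in $U(a)$ has $\theta+a-n\geq s_->\theta-1$, so
\begin{equation} \label{e:n}
n\leq0\mbox{ if }a\leq0,\qquad n\leq1\mbox{ if }a\leq1.
\end{equation}

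\paragraph{Small $\mu$}
Suppose that (F) holds and $\mu\leq1$. The function $U$ is Lipschitz, with
slopes between $1/s_+$ and $1/s_-\leq e/s_+$. Since $e<3$, the choice
$h(t)=t/s_+$ satisfies (\ref{e:h0})--(\ref{e:h2}).

\paragraph{Choice of $h$ in the other cases}
If (F) holds and $1<\mu\leq4/(3\theta)$, let $m=1/\theta$. In all remaining
cases let $m=\min(\mu,2.5/\theta)$. In these remaining cases
\begin{equation} \label{e:m}
m\geq1/(\theta-t_*)+c.
\end{equation}
Under (S) this follows from (\ref{e:slope}), and under (F) from
$\mu>4/(3\theta)$ and $\theta/(\theta-t_*)\leq7/6$. For either choice,
$1/\theta\leq m\leq\min(\mu,2.5/\theta)$.

Define $h$ on $\oR$ by $h(t)=-\log(1-t/\theta)$ for $t\leq\theta-1/m$, and
continue it along its tangent, which has slope $m$. Then $h$ is convex,
$h(0)=0$, $h'\leq m$ and $h(t)\geq t/\theta$. Also
$h(t)\leq-\log(1-t/\theta)$ for $t<\theta$.

\paragraph{The terms with $n\leq0$}
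Since $h'\leq m\leq\mu$,
\[
U_n(a)=\mu n+U_0(a-n)\leq\mu n-h(n-a)\leq-h(-a).
\]
By convexity, $h(t+t')\geq h(t)+h(t')$. In view of (\ref{e:n}), this proves
(\ref{e:h0}). For the terms with $n\leq0$ in (\ref{e:h1}) and (\ref{e:h2}),
note that
\begin{align*}
-h(t'-t)-3h(t)+h(t')&\leq mt-3t/\theta\leq-t/(2\theta),\\
-h(-t-t')-3h(t)-3h(t')&\leq-2(t+t')/\theta.
\end{align*}

\paragraph{The term with $n=1$}
Let $G(t,t')=U_1(t+t')-3h(t)-3h(t')$. If $U_1(t-t')$ is finite, then
\[
U_1(t)-U_1(t-t')=-\log\Big(1-\frac{t'}{\theta-1+t}\Big)
\geq-\log\Big(1-\frac{t'}\theta\Big)\geq h(t').
\]
Thus the term with $n=1$ contributes at most $G(t,0)$ in (\ref{e:h1}), and it
contributes $G(t,t')$ in (\ref{e:h2}).

If $m=1/\theta$, maximising over $t+t'$ gives
\[
G\leq\mu+2-\log3-3/\theta\leq2-\log3-5/(3\theta)<-1/5,
\]
which suffices. Otherwise (\ref{e:m}) shows that $h(t)=-\log(1-t/\theta)$ for
$t\leq t_*+c$. Near $(t_*,t_*)$, therefore, $G-(\mu-\mu_*)$ is the logarithm
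of the left hand side of (\ref{e:amgm}). It vanishes at this point together
with its gradient, and nearby its Hessian is at most $-3\theta^{-2}$ times the
identity. Since $G$ is concave, $G\leq\mu-\mu_*-cD$ on $[0,1/2]^2$. This
proves (\ref{e:h2}). As $D(t,0)\geq t_*^2$, it also gives $G(t,0)\leq-c$, and
hence (\ref{e:h1}).

\paragraph{The additional statements}
The first has been proved. The second follows by continuity from
$h(2t_*)-2h(t_*)\geq t_*h'(t_*)-h(t_*)\geq c$. For the third, the spare room
$\theta-t_*$ lies in $[s_-+c,s_+-c]$, which settles $a=-t_*$. At $a=2t_*$ we
have $U_1=6h(t_*)+o(1)\geq6t_*/\theta-o(1)$. By contrast
$U_n\leq2t_*/\theta$ for $n\leq0$, and $s_n\leq s_--c$ for $n\geq2$.
\end{proof}

\begin{proof}{Lemma~\ref{L:edge}}\\
By Lemma~\ref{L:asymp}, $\psi_j(a)\leq Ck^je^{kU(a)}$. Part (a) now follows
from Lemma~\ref{L:energy} and $e^{k(\mu-\mu_*)}=\lambda/k$.

For (b), integrate the exponential and the Gaussian term. The former is at
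most $Ck^2\exp(-ck^{1/4})$ unless the vertices pointing along $e$ are loose.
The latter is at most $Ck^3\exp(-ck^{1/5})$ unless both are tight.

On a separable edge, $a_e$ is within $o(1)$ of $0$ or of $-t_*$. By
Lemma~\ref{L:energy}, only $n=0$ matters in (\ref{e:asymp}), so
$\psi_e=(1+o(1))(k/s)^{j_e}(1+a_e/\theta)^k$. If both endpoints are loose, the
last factor is $\exp(ka_e/\theta+O(k^{-1/2}))$. If $v$ is loose and $w$ is
tight, it equals
\[
\Big(1-\frac{t_w}\theta\Big)^k\Big(1+\frac{a_{v,e}}{\theta-t_w}\Big)^k
=\Big(1-\frac{t_w}\theta\Big)^k
\exp\Big(\frac{ka_{v,e}}{\theta-t_*}+O(k^{-3/20})\Big).
\]
This gives the factorisation in (c). Under (S), $\varphi_{v,e}b_{v,e}=1-o(1)$
for tight $v$. For loose $v$, the stated bounds follow from
$kh(t_v)=kt_v/\theta+o(1)$ and $1/\theta\leq1/s\leq2.5/\theta$.
\end{proof}

\begin{proof}{Lemma~\ref{L:hexagon}}\\
The $\ell^1$-distance between two edges is attained at endpoints. It is
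therefore at least two in an induced matching, which gives the first claim.
The axes and diagonals of a cell divide it into eight triangles of equal area,
and every hexagon is a union of such triangles. This gives the second.

The hexagon $H$ of the edge from $(0,0)$ to $(1,0)$ has right angles at
$(-1,0)$ and $(2,0)$, and angles $3\pi/4$ at $(0,\pm1)$ and $(1,\pm1)$.
Suppose that $H$ is present and that a neighbourhood of it is covered. Only
hexagons of horizontal edges have horizontal sides, and these sides are edges
of the grid. Hence $H\pm(0,2)$ are present. At each of the four obtuse corners
of $H$ there remains a right angle with a horizontal bisector. It can only be
filled by a right angle of another hexagon, so the four translates
$H+(\pm2,\pm1)$ are present too. Thus the six hexagons around $H$ are those of
its crystal. Start from a hexagon containing $v$ and repeat this argument a
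bounded number of times.
\end{proof}

\section{Proofs of the main theorems} \label{S:theorems}

By Lemma~\ref{L:junction}, it suffices to work with the junction field.

\medskip

\begin{proof}{Theorem~\ref{t:general}}\\
We verify (D). As $F$ is increasing, $0\leq H_f\leq z$. Hence there is
$p_0=p_0(\Delta)\in(0,1)$ such that for $p\leq p_0$ every vertex is vacant
with conditional probability at least $1-1/(2\Delta)$. Then
$\alpha\leq1/(2\Delta)$.

Let $p>p_0$ and fix $\delta<1/(2\Delta)$. We have $\ell_f\geq1/r$ and
$p\leq\max(1,\log z)\leq\max(1,c_\Delta/r)$. If $c_\Delta$ and $r_\Delta$ are
small enough, Lemma~\ref{L:pressure} gives $|H_f-p|\leq\delta p$ throughout.
At a vertex of degree $d$, the density (\ref{e:single}) then lies between
\[
(1-\delta)p\,e^{-(d-2+d\delta)pt}\quad\mbox{and}\quad
(1+\delta)p\,e^{-(d-2-d\delta)pt}.
\]
Since $d\geq3$, the integral of the difference over $t>0$ is
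$O(\Delta\delta)$, whatever the value of $p$. The total mass before
normalisation is at least one. Hence $\alpha=O(\Delta^2\delta)$, and (D)
applies when $\delta$ is small.
\end{proof}

\begin{proof}{Theorem~\ref{t:crystal}}\\
The factor $Q(\theta)^\theta$ is bounded and at least one, so
$C_1\leq\lambda\leq k^2$. We take $C_1\geq1$, so that (S) holds.

\paragraph{Patterns and their weights}
The {\em pattern\/} of a configuration records which edges are cut, which
vertices are loose, and which are tight, together with the edges along which
the tight ones point. A {\em tight pair\/} is an edge whose endpoints are both
tight and point along it. It is a {\em dimer\/} if the six other vertices
adjacent to its endpoints are loose. The dimers form an induced matching. A
vertex is {\em flawed\/} if it is neither loose nor an endpoint of a dimer, or
if it lies on an uncut separable edge. For each crystal $M$ there is exactly
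one pattern with dimer set $M$ and no flawed vertices. We denote it by $M$ as
well.

Call the connected components of the graph of uncut edges {\em pieces}. The
weight of a cut edge factorises, so integrating over the states that are
compatible with a pattern gives a product $\prod_AI(A)$ over its pieces. Here
$I(A)$ is the integral over $\sigma_A$ of the weights of the uncut edges in
$A$, multiplied by $\varphi_{v,e}$ for each $v\in A$ and each cut edge
$e\ni v$.

In a crystal, a piece is either a loose vertex with three tight neighbours or
a dimer. Denote their integrals by $I_1$ and $I_2$. Then $c\leq I_1\leq C$,
where the lower bound comes from the vacant state and the upper bound from
(\ref{e:gauge}) and Lemma~\ref{L:edge}. By Lemmata~\ref{L:asymp}
and~\ref{L:energy}, the integrand of $I_2$ is within constant factors of
$k\lambda$ times the $k$-th power of the left hand side of (\ref{e:amgm}).
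This expression has a non-degenerate maximum at $(t_*,t_*)$, so
$c\lambda\leq I_2\leq C\lambda$. Put $\lambda_1=I_1^2I_2$, which is within
constant factors of $\lambda$.

We claim that a finite piece $A$ with $d(A)$ dimers and $f(A)$ flawed vertices
satisfies
\begin{equation} \label{e:piece}
I(A)\leq C^{|A|}\,\lambda_1^{d(A)}\,\eta_1^{f(A)},\qquad\eta_1=o(1).
\end{equation}
There are at most $5^{|A|}$ ways to decide which vertices are vacant and along
which edges the others point. Fix one, insert the factors $b_{v,e}$ by
(\ref{e:gauge}), and bound each factor by its envelope. Each variable $t_v$
then occurs in only one envelope, so the integral factorises and
Lemma~\ref{L:edge}(b) applies. A tight pair contributes at most $C\lambda$,
every other factor contributes at most $C$, and an uncut separable edge yields
an extra factor $\eta$.

Now let $v\in A$ be neither loose nor an endpoint of a dimer. If $v$ is not in
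a tight pair, the edge along which it points contributes at most $\epsilon_k$.
If $v$ is in a tight pair, one of the six neighbours $u$ of this pair is not
loose. The edge joining $u$ to the pair is not separable, so $u\in A$. If $u$
is not in a tight pair, the edge along which $u$ points contributes at most
$\epsilon_k$. If it is, the joining edge has $j_e=0$ and two tight endpoints,
and so contributes at most $\epsilon_k$. In all cases a factor $\epsilon_k$
occurs within a bounded distance of $v$. Each such factor is shared by a
bounded number of vertices, and $k^2\epsilon_k^c\to0$ absorbs the factors
$\lambda\leq k^2$ of the tight pairs that are not dimers. This proves
(\ref{e:piece}).

\paragraph{Normalisation}
For $v$ in a piece $A$, put $x_v=|A|^{-1}\log I(A)$. Let $\iota_v$ indicate
that $v$ is an endpoint of a dimer. Let $d_v$ be the number of endpoints of
dimers adjacent to $v$, not counting its own partner. Let $u_v$ be the area of
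the cell of $v$ that is not covered by hexagons of dimers. Define
\[
y_v=x_v-\Big(\frac{\iota_v}2+\frac{u_v}4\Big)\log\lambda_1
+\Big(\iota_v-\frac{d_v}3\Big)\log I_1.
\]
In a crystal, $y_v=0$ for all $v$. Each additional dimer raises
$\sum\iota_v$ by $2$, lowers $\sum u_v$ by $4$ and raises $\sum d_v$ by $6$,
so that the correction terms cancel in the sum. Hence, among the patterns that
agree with a given crystal outside a finite set, the weight is proportional to
$\exp\sum_vy_v$.

\paragraph{Contours}
In the rest of this proof, distance and connectedness refer to the maximum
norm. A {\em defect\/} is a vertex that is flawed or has $u_v>0$. This
property depends only on the pattern within distance $4$. A vertex is {\em
correct\/} if there is no defect within distance $R$. By
Lemma~\ref{L:hexagon}, the pattern within distance $9$ of a correct vertex is
that of a unique crystal, its {\em label}. Thus $y_v=0$ at correct vertices,
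and adjacent correct vertices have the same label.

A {\em contour\/} $\gamma$ is a finite component of the set of incorrect
vertices, together with the pattern on it. Each component of its complement
has a single label along $\gamma$. Patterns that agree with a crystal outside
a finite set correspond to families of contours at mutual distance greater
than one with matching labels, as in \cite[Chapter~7]{FV17}. The weight of
such a pattern is proportional to $\prod_\gamma\rho(\gamma)$, where
$\rho(\gamma)=\exp\sum_{v\in\gamma}y_v$. This number depends only on $\gamma$
and is invariant under the symmetries of $\oZ^2$.

A piece that meets $\gamma$ either lies inside $\gamma$, and is then subject
to (\ref{e:piece}), or contains a correct vertex. In the latter case it is a
dimer with $y_v=0$ at both ends. Moreover, $\gamma$ contains at least
$|\gamma|/(2R+1)^2$ defects, and $u_v\geq1/8$ whenever $u_v>0$. Therefore
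\begin{equation} \label{e:peierls}
\rho(\gamma)\leq e^{-\tau|\gamma|},\qquad
\tau=\frac{\min\{\log(1/\eta_1),\ \frac1{32}\log\lambda_1\}}{(2R+1)^2}-C.
\end{equation}
By choosing $C_1$ large and $r_1$ small, we can make $\tau$ as large as we
wish.

\paragraph{Stability of the crystals}
Let $\Lambda$ be finite with connected complement. Let $Z_M(\Lambda)$ be the
sum of $\prod\rho(\gamma)$ over the patterns in which all vertices within
distance one of $\Lambda^c$ are correct with label $M$. For a contour with
exterior label $M$, put
\[
K(\gamma)=\rho(\gamma)\prod_J\frac{Z_{M(J)}(J)}{Z_M(J)},
\]
where $J$ runs through the bounded components of the complement of $\gamma$
and $M(J)$ is the label of $J$. Sum over the outermost contours and iterate
inside them. This shows that $Z_M(\Lambda)$ is the partition function of the
polymer model formed by the contours with exterior label $M$ and weights $K$.
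It also shows that $\gamma$ is an outermost contour with probability at most
$K(\gamma)$.

Let $\hat Z_M$ be the partition function with the weights
$\min\{K(\gamma),e^{-\tau|\gamma|/2}\}$. By (K),
$|\log\hat Z_M(\Lambda)-f_M|\Lambda||\leq|\partial\Lambda|$. The symmetries of
$\oZ^2$ act transitively on the crystals, so $f_M$ does not depend on $M$.

We show that $K(\gamma)\leq e^{-\tau|\gamma|/2}$ by induction on the number of
vertices that $\gamma$ contains or surrounds. The induction hypothesis gives
$Z_{M'}(J)=\hat Z_{M'}(J)$ for all crystals $M'$ and all $J$ in the product
above. Since $\sum_J|\partial J|\leq8|\gamma|$, it follows from
(\ref{e:peierls}) that
\[
K(\gamma)\leq e^{-(\tau-16)|\gamma|}\leq e^{-\tau|\gamma|/2}.
\]

At most $C^n$ contours of size $n$ contain or surround a given vertex. For
large $\tau$, each vertex is therefore correct with label $M$ with probability
at least $0.95$, under the law of states and cuts associated with
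$Z_M(\Lambda)$. On this event, by Lemmata~\ref{L:junction}, \ref{L:asymp}
and~\ref{L:energy}, an edge $e$ at this vertex carries $k+1\{e\in M\}$ points
with conditional probability $1-o(1)$.

Finally, let $\Lambda$ run through boxes increasing to $\oZ^2$. The
conditioning involves only states and cuts within a bounded distance of
$\Lambda^c$. Hence any weak limit of the laws of $\sigma$ is a Gibbs measure
of the junction field. The conditional law of the number of points on $e$ is
continuous in $\sigma$, so the lower bound $0.9$ holds in the limit.
\end{proof}

\begin{proof}{Theorem~\ref{t:sharp}}

\paragraph{Part (a)}
We prove uniqueness for all $\mu\leq\log2+\varepsilon_0$, which covers
$z\leq2^\ell$. By Theorem~\ref{t:general}, we may assume that
$\mu\geq c_4/2$, where $c_4$ is the constant for $\Delta=4$.

Fix the states of the neighbours of $v$. For each edge $f\ni v$ independently,
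draw an index $n$ with probabilities proportional to the terms of
(\ref{e:asymp}) for $\psi_f$ when $v$ is vacant, and put $q_f=s_+/s_n$. Then
$1-\delta'\leq q_f\leq2+\delta'$, where $\delta'$ can be made arbitrarily
small by the choice of $\delta$ and $\varepsilon_0$.

Use the variable $x=kt/s_+$. Replacing $a$ by $a\pm t$ multiplies $e^{kU_n(a)}$
by $(1\pm t/s_n)^k$. Terms near the ends of the summation range in
(\ref{e:asymp}) are negligible, as the same formula holds with $\delta/2$.
Hence, uniformly for bounded $x$, the density (\ref{e:single}) with respect to
$dx$ is
\[
(1+o(1))\;{\mathbb E}\Big[q_e\exp\Big(\Big(q_e-\sum_{f\neq e}q_f\Big)x\Big)\Big].
\]
Formula (\ref{e:asymp}) also gives
$1-2\delta'\leq s_+H_f/k\leq2+2\delta'$ throughout. The density is therefore
at most $3e^{-x/2}$ for all $x$. Consequently the total mass, including the
vacant state, is ${\mathbb E}\,W(q)+o(1)$, where
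\[
W(q)=1+\sum_e\frac{\xi_e}{1-2\xi_e},\qquad\xi_e=\frac{q_e}{\sum_fq_f}.
\]

Suppose for the moment that $\delta'=0$. The function $W$ is convex in $\xi$,
and $\xi$ lies in the convex hull of its values at the corners of $[1,2]^4$.
At a corner with $0,1,2,3,4$ coordinates equal to $2$, the value of $W$ is
$3,\ 4,\ 7/2,\ 16/5,\ 3$ respectively. Thus $W\leq4$. On each of the four
edges the limiting density is at least $e^{-5x}$. The normalised limiting laws
therefore all dominate one measure of mass $(1+4/5)/4=0.45$.

By continuity, we can fix $\delta$ and $\varepsilon_0>0$ so that, for large
$k$, all conditional laws at $v$ dominate one measure of mass $0.447$. Then
$\alpha\leq0.553$, and (P) gives uniqueness.

\paragraph{Part (b)}
By the proof of part (a), we may assume (F). The number
$\epsilon=(\lambda+\epsilon_k)^{1/2}$ can be made as small as we wish by the
choice of $c_2$ and $r_2$. Call a vertex {\em active\/} if it is not loose,
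and let $P$ be any Gibbs measure of the junction field.

For a finite set $N$ of vertices, let $S$ consist of $N$ and its neighbours.
Let $E(N,m)$ be the event that all vertices of $N$ are active and that at most
$m$ edges between $S$ and $S^c$ have an active endpoint. We claim that
\begin{equation} \label{e:active}
P(E(N,m))\leq B^m(C\epsilon)^{|N|},
\end{equation}
where $B$ may depend on $r$ and $\beta$ but $C$ does not.

Condition on the states outside $S$, and bound the normalising constant from
below by the weight of the configuration in which all of $S$ is vacant. In
that configuration, edges inside $S$ have weight $\psi_0(0)\geq1$. For an edge
$e=vw$ with $v\in S$, $w\notin S$ and both endpoints loose,
Lemma~\ref{L:edge}(c) gives
\[
\psi_e(\sigma_v,\sigma_w)/\psi_e(0,\sigma_w)\leq2\,\psi_e(\sigma_v,0).
\]
For arbitrary states the same holds with some $B\geq2$ in place of $2$, by
continuity and positivity. It remains to integrate the product of the weights
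of the edges that meet $S$, with $S^c$ vacant. As before, fix the directions,
insert the factors $b_{v,e}$ and apply Lemma~\ref{L:edge}(a) and (b). Each
edge contributes at most $C$, and at most $C\epsilon^2$ if a vertex of $N$
points along it. There are at least $|N|/2$ edges of the latter kind, and
$|S|\leq5|N|$. This proves (\ref{e:active}).

Link two active vertices if their graph distance is at most two. Suppose that
the resulting cluster of the origin is infinite, and let $N_i$ be the set of
vertices that can be reached from the origin in at most $i$ links. Choose
$\kappa>0$ with $B^{4\kappa}\leq2$. Since $|N_i|$ grows at most quadratically,
$|N_{i+1}\setminus N_i|\leq\kappa|N_i|$ for infinitely many $i$. For these
$i$, the event $E(N_i,4\kappa|N_i|)$ occurs. There are at most $C^n$ linked
sets of size $n$ that contain the origin. For small $\epsilon$,
(\ref{e:active}) and the Borel--Cantelli lemma thus show that almost surely
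all clusters are finite.

If all vertices of a finite set $A$ are active, $E(N,0)$ occurs for the union
$N$ of their clusters. There are at most $C^n$ possibilities for $N$ of size
$n\geq|A|$. Hence
\begin{equation} \label{e:rare}
P(\mbox{all vertices of $A$ are active})\leq(C\epsilon)^{|A|}.
\end{equation}

Now draw independent configurations, with their cuts, from two Gibbs measures.
Call an edge {\em open\/} if it is uncut in at least one of them. An open edge
has an active endpoint in one configuration, or is separable and uncut in one
configuration. A self-avoiding path of $2n$ edges contains $n$ disjoint edges.
By (\ref{e:rare}) and the conditional independence of the cuts, it is open
with probability at most $(4C\epsilon+2\eta)^n$. There are at most $4^{2n}$
such paths from a given vertex, so for small $\epsilon$ and $\eta$ there is
almost surely no infinite open path.

For a box $\Lambda$, let $T$ be the set of vertices of $\Lambda$ that are not
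joined to $\Lambda^c$ by an open path. The event $\{T=T_0\}$ depends only on
the edges with an endpoint outside $T_0$. On this event, all edges between
$T_0$ and its complement are cut in both configurations. Given the states
outside $T_0$ and the cuts that determine the event, a boundary edge $e$ acts
on its endpoint $v\in T_0$ only through the factor
$\varphi_{v,e}\,1\{v\mbox{ is loose}\}$, with $s=\theta$. The two
configurations therefore have the same conditional law on $T_0$. As
$\Lambda\uparrow\oZ^2$, any fixed finite set lies in $T$ with probability
tending to one. Hence the two Gibbs measures coincide.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AE16}
Adams, S. and Eyers, M. (2016).
Phase transitions in Delaunay Potts models.
{\em Journal of Statistical Physics\/} {\bf 162}, 162--185.
\bibitem{AMR20}
Anderes, E., M\o ller, J. and Rasmussen, J.G. (2020).
Isotropic covariance functions on graphs and their edges.
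{\em Annals of Statistics\/} {\bf 48}, 2478--2503.
\bibitem{BM89}
Baddeley, A.J. and M\o ller, J. (1989).
Nearest-neighbour Markov point processes and random sets.
{\em International Statistical Review\/} {\bf 57}, 89--121.
\bibitem{BNRM17}
Baddeley, A., Nair, G., Rakshit, S. and McSwiggan, G. (2017).
``Stationary'' point processes are uncommon on linear networks.
{\em Stat\/} {\bf 6}, 68--78.
\bibitem{BE96}
Berg, J.~van den and Ermakov, A. (1996).
A new lower bound for the critical probability of site percolation on the
square lattice.
{\em Random Structures and Algorithms\/} {\bf 8}, 199--212.
\bibitem{BM94}
Berg, J.~van den and Maes, C. (1994).
Disagreement percolation in the study of Markov fields.
{\em Annals of Probability\/} {\bf 22}, 749--763.
\bibitem{BLRW06}
Bowen, L., Lyons, R., Radin, C. and Winkler, P. (2006).
A solidification phenomenon in random packings.
{\em SIAM Journal on Mathematical Analysis\/} {\bf 38}, 1075--1089.
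\bibitem{Dobr68}
Dobrushin, R.L. (1968).
The problem of uniqueness of a Gibbsian random field and the problem of phase
transitions.
{\em Functional Analysis and its Applications\/} {\bf 2}, 302--312.
\bibitem{ES88}
Edwards, R.G. and Sokal, A.D. (1988).
Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and
Monte Carlo algorithm.
{\em Physical Review D\/} {\bf 38}, 2009--2012.
\bibitem{FV17}
Friedli, S. and Velenik, Y. (2017).
{\em Statistical mechanics of lattice systems\/}. Cambridge University Press.
\bibitem{GM70}
Gallavotti, G. and Miracle-Sole, S. (1970).
Absence of phase transitions in hard-core one-dimensional systems with
long-range interactions.
{\em Journal of Mathematical Physics\/} {\bf 11}, 147--154.
\bibitem{Geor11}
Georgii, H.-O. (2011).
{\em Gibbs measures and phase transitions\/}, second edition. De Gruyter.
\bibitem{GHLW21}
Grigoriev, A., Hartmann, T.A., Lendl, S. and Woeginger, G.J. (2021).
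Dispersing obnoxious facilities on a graph.
{\em Algorithmica\/} {\bf 83}, 1734--1749.
\bibitem{HL22}
Hartmann, T.A. and Lendl, S. (2022).
Dispersing obnoxious facilities on graphs by rounding distances.
In {\em Mathematical Foundations of Computer Science 2022\/}, LIPIcs {\bf 241}.
\bibitem{JL18}
Jauslin, I. and Lebowitz, J.L. (2018).
High-fugacity expansion, Lee--Yang zeros, and order--disorder transitions in
hard-core lattice systems.
{\em Communications in Mathematical Physics\/} {\bf 364}, 655--682.
\bibitem{KP86}
Koteck\'y, R. and Preiss, D. (1986).
Cluster expansion for abstract polymer models.
{\em Communications in Mathematical Physics\/} {\bf 103}, 491--498.
\bibitem{LMP99}
Lebowitz, J.L., Mazel, A. and Presutti, E. (1999).
Liquid--vapor phase transitions for systems with finite-range interactions.
{\em Journal of Statistical Physics\/} {\bf 94}, 955--1025.
\bibitem{Lies18}
Lieshout, M.N.M.~van (2018).
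Nearest-neighbour Markov point processes on graphs with Euclidean edges.
{\em Advances in Applied Probability\/} {\bf 50}, 1275--1293.
\bibitem{MP21}
Michelen, M. and Perkins, W. (2021).
Potential-weighted connective constants and uniqueness of Gibbs measures.
ArXiv 2109.01094.
\bibitem{MR24}
M\o ller, J. and Rasmussen, J.G. (2022).
Cox processes driven by transformed Gaussian processes on linear networks --
A review and new contributions. ArXiv 2212.08402.
\bibitem{Ruel71}
Ruelle, D. (1971).
Existence of a phase transition in a continuous classical system.
{\em Physical Review Letters\/} {\bf 27}, 1040--1041.
\bibitem{Tonk36}
Tonks, L. (1936).
The complete equation of state of one, two and three-dimensional gases of hard
elastic spheres.
{\em Physical Review\/} {\bf 50}, 955--963.
\bibitem{Zahr84}
Zahradn\'{\i}k, M. (1984).
An alternate version of Pirogov--Sinai theory.
{\em Communications in Mathematical Physics\/} {\bf 93}, 559--581.
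\end{thebibliography}
\end{document}
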